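# A Short Solution of Limit Continuous Poker

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Continuous Poker is a two-player poker game with independent uniform hands, one betting round and no raises, in which a bet may have any size in $[L,U]$, where $0\le L\le U<\infty$. Spears found an explicit Nash equilibrium and the value of this game, using computer algebra for both. We give a short proof of both results by hand. We pair each value bet with a bluff and choose the length of the deck last, which leaves no system of equations to solve. The value then follows from one integration by parts.

## 1 Introduction

Continuous poker models replace the cards by real numbers, so that questions about bluffing and bet sizing can be answered exactly. In Limit Continuous Poker (LCP), introduced by Spears [6], the size of a bet must lie between a minimum $L$ and a maximum $U$. His main theorem describes an equilibrium through six thresholds and three functions. This paper proves that theorem, for the same strategies and all $0\le L\le U<\infty$, together with his formula for the value.

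### 1.1 Related Work and Background

#### 1.1.1 Fixed-Bet and No-Limit Continuous Poker

The game with a single bet size goes back to von Neumann and Morgenstern [7] and is analyzed by Ferguson and Ferguson [2]. The bettor bets strong hands for value, bluffs with weak hands, and checks the rest.

Newman [4] solved the game with unrestricted bet sizes and found its value to be $1/7$ of the ante. Chen and Ankenman [1] give a textbook treatment. Sakai [5] studied a model with an upper bound on assets. We have not been able to consult that paper, and it may cover the case $L=0$.

We borrow two standard rules from this literature. A bet of size $s$ into a unit pot is called with frequency proportional to $1/(1+s)$, and it is made with $s/(1+s)$ bluffs per value bet. The convention that lower numbers win is also used in [1].

#### 1.1.2 Limit Continuous Poker

The only earlier proof we know for general $L$ and $U$ is that of Spears [6]. He derives ten algebraic and differential conditions and solves them with SymPy. He then checks the caller's strategy by conditioning on the bet size, and the bettor's strategy in five cases. A second SymPy computation integrates the payoff over regions of the unit square to obtain the value. The strategies, the value, its symmetry and the parameters $r,t$ below are all his.

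### 1.2 Our Contributions

Our contribution is the proof, which uses no result from the works above.

- **No equations to solve.** Only the order of the hands matters, so the deck may be an interval of any length. We place the value bets and checks first, append as many bluffs as are needed, and let the deck end there.
- **One formula for each player.** The caller's payoff is a single integral over pairs of hands, and her strategy maximizes the integrand. The bettor's best payoff is a maximum of three terms. Minimum, intermediate and maximum bets are handled together.
- **The value without piecewise integration.** An integration by parts shows that the value is half the probability of a bluff. This step adapts the envelope argument familiar from auction theory [3].

### 1.3 Outline

Sections 2 and 3 give the conventions and the rules. Section 4 constructs the strategies, Section 5 puts them in closed form, and Section 6 computes the value. Appendix A shows that neither player can profit by deviating.

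## 2 Preliminaries and Conventions

Each player antes $1/2$, and bets are measured in units of the resulting pot. Strategies are measurable, and deviations may be randomized. A pair of strategies is a *Nash equilibrium* if each maximizes its owner's expected payoff against the other. The bettor's expected payoff is then the *value* of the game. Ties between hands have probability zero and are ignored.

For a bet size $s$ we write

$$p_s=\frac1{1+s},\qquad\text{so that}\qquad s\,p_s=1-p_s .$$

We also put

$$r=\frac{L}{1+L},\qquad t=p_U=\frac1{1+U},\qquad m=p_L=1-r .$$

As $s$ runs over $[L,U]$, the number $p_s$ runs over $[t,m]\subset(0,1]$.

## 3 Limit Continuous Poker (LCP)

**Definition 3.1 (LCP).** Fix $0\le L\le U<\infty$. The bettor and the caller privately receive independent uniform hands $x,y\in[0,1]$. The bettor checks or bets some $s\in[L,U]$, a bet of $0$ counting as a check. After a check, the higher hand wins $1/2$ from the other player. After a bet, the caller either folds and pays the bettor $1/2$, or calls, in which case the higher hand wins $1/2+s$.

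If $U=0$, the only action is to check. Theorems 5.1 and 6.1 below then hold trivially, with $r=0$, $t=1$ and value $0$. In the proofs we assume $U>0$, that is, $t<1$.

Given a *deck length* $N>0$, define the players' *ranks* by

$$z=N(1-x),\qquad w=N(1-y).$$

They are independent and uniform on $[0,N]$, and the lower rank wins.

The bettor's *gain* is his payoff minus what a check would have paid on the same deal:

| | $z<w$ | $z>w$ |
|---|---|---|
| check | $0$ | $0$ |
| bet $s$, fold | $0$ | $1$ |
| bet $s$, call | $s$ | $-s$ |

Always checking pays $0$ on average, so his expected gain over all deals equals his expected payoff.

## 4 Solving for Nash Equilibrium

### 4.1 Bet Sizes

As Appendix A will show, a value bet of size $s$ with rank $z$ earns an amount proportional to $s(p_s-z)$. We therefore define

$$h(z)=\max_{L\le s\le U}s(p_s-z)\qquad(z\ge0).$$

Taking $s=L$ shows that $h\ge0$ on $[0,m]$. Since $p_s\le m$, we have $h\le0$ on $[m,\infty)$.

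For $0\le z\le m$, let

$$P(z)=\text{the point of }[t,m]\text{ nearest to }\sqrt z,\qquad S(z)=\frac1{P(z)}-1\in[L,U].$$

We have $s(p_s-z)=1+z-(p_s+z/p_s)$, and $p+z/p$ decreases for $p<\sqrt z$ and increases for $p>\sqrt z$. So the maximum is attained at $s=S(z)$:

$$h(z)=1-P(z)-z\,S(z)\qquad(0\le z\le m).\tag{1}$$

### 4.2 Nash Equilibrium Structure

Give each $z\in[0,m]$ a *partner* $\beta(z)$, and let the deck end at the last partner:

$$\beta(z)=2+\int_z^m\bigl(1-P(u)\bigr)\,du,\qquad N=\beta(0).\tag{2}$$

For $0\le z<m$ we have

$$z\le\min(m,\sqrt z)\le P(z)\le\max(t,\sqrt z)<1.$$

Hence $S(z)>0$, the map $\beta$ is a decreasing $C^1$ bijection from $[0,m)$ onto $(2,N]$, and

$$z<2P(z)<\beta(z).\tag{3}$$

**Definition 4.1 (Paired profile).**

- For each $z\in[0,m)$, the bettor bets $S(z)$ with rank $z$ (a value bet) and with rank $\beta(z)$ (a bluff). He checks with the ranks in $[m,2]$.
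- The caller calls a bet of size $s$ exactly when $w\le2p_s$.

## 5 Nash Equilibrium Strategy Profile

**Theorem 5.1 (LCP Nash Equilibrium; Spears [6, Theorem 5.1]).** *Let $0\le L\le U<\infty$ and $D=7-r^3-t^3$. Put*

$$x_0=\frac{3t^2(1-t)}D,\qquad x_1=\frac{1-3r^2+2r^3-t^3}D,\qquad x_2=1-\frac6D,$$

$$x_3=1-\frac{3(1-r)}D,\qquad x_4=1-\frac{3(1-r)^2}D,\qquad x_5=1-\frac{3t^2}D,$$

*and, for $s\in[L,U]$,*

$$b(s)=\frac1D\left(\frac{3s+1}{(1+s)^3}-t^3\right),\qquad c(s)=1-\frac6{D(1+s)},\qquad v(s)=1-\frac3{D(1+s)^2}.$$

*The following strategies form a Nash equilibrium of LCP. The caller calls a bet $s$ exactly when $y\ge c(s)$, and the bettor plays according to this table:*

| $x$ | $[0,x_0)$ | $[x_0,x_1)$ | $[x_1,x_2)$ | $[x_2,x_3]$ | $(x_3,x_4]$ | $(x_4,x_5]$ | $(x_5,1]$ |
|---|---|---|---|---|---|---|---|
| bet | $U$ | $b^{-1}(x)$ | $L$ | check | $L$ | $v^{-1}(x)$ | $U$ |

These are the formulas of [6] with $r^3+t^3-7$ written as $-D$. The further constant $b_0=-t^3/D$ listed there is the constant term of $b$.

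**Proof.** Appendix A shows that the paired profile is an equilibrium. It remains to write that profile in terms of $x$ and $y$.

By definition, $S=U$ on $[0,t^2]$, $S(p_s^2)=s$ for $s\in[L,U]$, and $S=L$ on $[m^2,m]$. For $p\in[t,m]$, equation (2) gives

$$N-\beta(p^2)=p^2-t^3-\int_{t^2}^{p^2}\sqrt u\,du=\frac{3p^2-2p^3-t^3}3.\tag{4}$$

At $p=m$ this equals $(1-3r^2+2r^3-t^3)/3$. Adding $\beta(m^2)-2=r(m-m^2)=r^2-r^3$ yields

$$N-2=\frac{1-r^3-t^3}3,\qquad\text{so}\qquad N=\frac D3.\tag{5}$$

Thus rank $z$ is the hand $1-3z/D$, and by (4) rank $\beta(p^2)$ is the hand $(3p^2-2p^3-t^3)/D$. The ranks

$$\beta(t^2)\ge\beta(m^2)\ge2\ge m\ge m^2\ge t^2$$

become $x_0\le x_1\le\dots\le x_5$. The ranks $\beta(p_s^2)$, $2p_s$ and $p_s^2$, each strictly monotone in $s$, become $b(s)$, $c(s)$ and $v(s)$. So the paired profile is the profile in the statement. $\square$

## 6 Game Value

**Theorem 6.1 (Spears [6, Theorem 6.1]).** *For $0\le L\le U<\infty$, the value of LCP is*

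$$V=\frac{x_2}2=\frac{1-r^3-t^3}{14-2(r^3+t^3)}.$$

**Proof.** Let $A=\int_0^m h(z)\,dz$. The function $h$ is a maximum of lines with slopes in $[-U,-L]$, so it is Lipschitz. At each $z\in(0,m)$, the line of slope $-S(z)$ touches its graph from below. Hence $h'=-S$ almost everywhere on $(0,m)$. Integrating by parts with $h(m)=0$, and then using (1) and (2), we get

$$A=\int_0^m z\,S(z)\,dz=\int_0^m\bigl(1-P(z)-h(z)\bigr)\,dz=(N-2)-A.$$

Thus $2A=N-2$.

By (7) in Appendix A, $N$ times the equilibrium expected gain of rank $z$ is $2h(z)$ on $[0,m)$, zero on $[m,2]$, and $z-2$ on $(2,N]$. Averaging over $z$ gives

$$V=\frac1{N^2}\left(2A+\frac{(N-2)^2}2\right)=\frac{N-2}{2N}.$$

Now apply (5). $\square$

**Remark (The value as an area).** The proof gives $V=A/(2+2A)$. The line $z\mapsto s(p_s-z)$ passes through $(p_s,0)$ and $(0,1-p_s)$. So $A$ is the area of the union of the triangles with vertices

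$$(0,0),\quad(p,0),\quad(0,1-p),\qquad t\le p\le 1-r.$$

Reflection in the diagonal exchanges $p$ with $1-p$, and hence $s$ with $1/s$. This explains the symmetry $V(L,U)=V(1/U,1/L)$ for $L>0$, which Spears read off from his formula.

As $L\to0$ and $U\to\infty$, the triangles fill the region under $(1-\sqrt z)^2$ for $0\le z\le1$, which has area $1/6$. The value therefore tends to $1/14$, which is Newman's $1/7$ of the ante.

## 7 Conclusion

The equilibrium of LCP is determined by one function, the square root clipped to $[t,m]$. It gives the size of each value bet, and the integral (2) then gives the bluffs, the deck length and the value. The six thresholds are not needed to verify the equilibrium. They appear only when the deck is scaled back to $[0,1]$.

## Appendix A: Proof of Nash Equilibrium

We show that each strategy in Definition 4.1 is a best response to the other. Only Sections 2–4 are used.

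**1. Caller's Deviation.** Fix her rank $w$. Against a bet $s$ made with rank $u$, calling rather than folding earns her

$$\Delta(u,s)=\begin{cases}1+s,&w<u,\\-s,&w>u.\end{cases}$$

Suppose she calls each size $s$ with probability $\tau(s)$. Integrate over the bettor's betting ranks, substituting $u=\beta(z)$ on $(2,N]$, where $|\beta'|=1-P$. Her expected payoff exceeds that of always folding by

$$\frac1N\int_0^m\tau\bigl(S(z)\bigr)\Bigl[\Delta\bigl(z,S(z)\bigr)+\bigl(1-P(z)\bigr)\,\Delta\bigl(\beta(z),S(z)\bigr)\Bigr]\,dz .$$

If $w<z$, she beats both partners and the bracket is positive. If $w>\beta(z)$, she loses to both and it is negative. In between, with $s=S(z)$, it equals

$$-s+\frac s{1+s}\,(1+s)=0 .$$

By (3), her prescribed threshold $2p_{S(z)}=2P(z)$ lies between $z$ and $\beta(z)$. Her strategy therefore calls whenever the bracket is positive and folds whenever it is negative, and no $\tau$ does better.

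**2. Bettor's Deviation.** Fix his rank $z$ and a bet $s$. Integrating the gain table of Section 3 over $w\in[0,N]$ shows that $N$ times his expected gain is

$$\begin{aligned}-sz+s(2p_s-z)&=2s(p_s-z)&&\text{if }z\le2p_s,\\-2sp_s+(z-2p_s)&=z-2&&\text{if }z\ge2p_s.\end{aligned}\tag{6}$$

A check gains $0$. So, by the signs of $h$ found in Section 4.1, no action yields more than

$$\max\{2h(z),\,0,\,z-2\}=\begin{cases}2h(z),&0\le z<m,\\0,&m\le z\le2,\\z-2,&2<z\le N.\end{cases}\tag{7}$$

His prescribed action attains this bound. For $z<m$, the bet $S(z)$ yields $2h(z)$ by (1), (3) and (6). On $[m,2]$ he checks. For $z>2$, every bet yields $z-2$, because $2p_s\le2$. $\square$

## References

[1] B. Chen and J. Ankenman, *The Mathematics of Poker*, ConJelCo, 2006.

[2] C. Ferguson and T. S. Ferguson, On the Borel and von Neumann poker models, *Game Theory and Applications* 9 (2003), 17–32.

[3] R. B. Myerson, Optimal auction design, *Mathematics of Operations Research* 6 (1981), 58–73.

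[4] D. J. Newman, A model for "real" poker, *Operations Research* 7 (1959), 557–560.

[5] S. Sakai, A model for real poker with an upper bound of assets, *Journal of Optimization Theory and Applications* 50 (1986).

[6] A. Spears, Limit Continuous Poker: A variant of continuous poker with limited bet sizes, arXiv:2606.01390, 2026.

[7] J. von Neumann and O. Morgenstern, *Theory of Games and Economic Behavior*, Princeton University Press, 1944.
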